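\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Logarithmic Sharpness Survives Last-Layer Normalization\\ in Wide Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batch normalization in the last layer removes the largest eigenvalues of the Fisher information matrix (FIM) of a wide random network, but it has been unclear how much sharpness is left. For a sample size $T$ proportional to the width $M$, Karakida, Akaho and Amari placed the remaining largest eigenvalue between orders $1$ and $\sqrt M$ under a gradient independence assumption, and their experiments suggested order $1$. We determine this eigenvalue without that assumption and for every sample size. In non-centered networks with at least two nonlinear hidden layers, it is asymptotic to $\kappa M/T+\kappa_3\log M$ with explicit positive constants. It therefore diverges however many samples are used. The result holds at any fixed depth for all Lipschitz activations, including ReLU, and extends to the $j$-th eigenvalue with $\log(M/j)$ in place of $\log M$. We trace the logarithm to hidden units with exceptionally large backward signals, and show that it disappears when the mean is also subtracted in the middle layers.
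\end{abstract}

\section{Introduction}

Normalization methods allow deep neural networks (DNNs) to be trained with large learning rates \cite{ioffe}. One way to quantify this effect is through the Fisher information matrix (FIM), whose largest eigenvalue $\lambda_{max}$ measures how strongly the output responds to the most sensitive change of parameters.

In a random network of width $M$, $\lambda_{max}$ is typically of order $M$ \cite{universal}. Karakida, Akaho and Amari \cite{kaa} discovered that subtracting the batch mean from the output alleviates this \emph{pathological sharpness}. When the number of samples $T$ is proportional to $M$, they obtained a constant lower bound and an upper bound of order $\sqrt M$, assuming that backpropagation may be computed with an independent copy of the weights. Their simulations pointed to order $1$ \cite{kaa,spectra}, which would make the admissible learning rate independent of the width. To our knowledge, the gap between the two bounds has remained open.

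In this study, we close the gap and find that neither bound has the true order. First, we identify the sharp directions that survive the mean subtraction, each of which belongs to a single hidden unit (Theorem \ref{thm:pop}). Then, we prove that
\[
\lambda_{max}\sim \kappa\frac MT+\kappa_3\log M
\]
for every sample size in deep nonlinear networks, together with the corresponding formula for the subsequent eigenvalues (Theorem \ref{thm:main}). We use neither gradient independence nor smoothness of the activation. Variance normalization of the output only rescales the answer (Corollary \ref{cor}). In contrast, mean subtraction in all layers removes the logarithm (Theorem \ref{thm:mid}).

\section{Preliminaries}

\subsection{Model architecture}

We work with the model of \cite{kaa}. For an input $h^0=x\sim\mathcal N(0,I_{M_0})$, let
\[
u^l=W^lh^{l-1}+b^l\quad(1\le l\le L),\qquad h^l=\phi_l(u^l)\quad(1\le l\le L-1),\qquad f=u^L .
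\]
The widths are $M_l=\alpha_lM$ for $0\le l\le L-1$ and $M_L=C$. We let $M\to\infty$ with $L\ge2$, $C$ and $\alpha_l>0$ fixed. The parameters $\theta\in\mathbb R^P$ are independent, with $W^l_{ij}\sim\mathcal N(0,\sigma_w^2/M_{l-1})$ and $b_i^l\sim\mathcal N(0,\sigma_b^2)$, where $\sigma_w>0$ and $\sigma_b\ge0$.

Each $\phi_l$ is Lipschitz and non-constant, and $\phi_l'$ is a bounded Borel function equal to the derivative wherever that exists. We call $d^l(x):=\phi'_l(u^l(x))$ the \emph{gates}. Gradients are given by backpropagation:
\[
\nabla_{W^l}f_k=\delta_k^l(h^{l-1})^\top,\qquad \nabla_{b^l}f_k=\delta^l_k,\qquad \delta_k^l=\diag(d^l)(W^{l+1})^\top\delta_k^{l+1},
\]
where $\delta^L_k$ is the $k$-th coordinate vector. We write $\E_x$ for the average over the input at fixed $\theta$, and put
\[
\bar h^l:=\E_xh^l,\quad \tilde h^l:=h^l-\bar h^l,\quad \bar u^l:=\E_xu^l,\quad \tilde u^l:=u^l-\bar u^l,\quad m^l:=\E_xd^l,\quad \chi^l:=d^l-m^l .
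\]

\subsection{Order parameters}

We use the order parameters of mean field theory \cite{poole,schoenholz}. Start from $\hat q^0_t=1$ and $\hat q^0_{st}=0$, and set $q^l_{st}:=\sigma_w^2\hat q^{l-1}_{st}+\sigma_b^2$ and $s_l^2:=\sigma_w^2(\hat q_t^{l-1}-\hat q_{st}^{l-1})$. With independent $\mu\sim\mathcal N(0,q_{st}^l)$ and $z,z'\sim\mathcal N(0,1)$, define
\[
\hat q^l_t:=\E\,\phi_l(\mu+s_lz)^2,\qquad \hat q^l_{st}:=\E\,\phi_l(\mu+s_lz)\phi_l(\mu+s_lz').
\]
Define $\check q^l_t,\check q^l_{st}$ in the same way with $\phi_l'$ in place of $\phi_l$. The backward parameters are $\tilde q^L_\bullet=1$ and $\tilde q^l_\bullet=\sigma_w^2\check q^l_\bullet\tilde q^{l+1}_\bullet$ for $\bullet\in\{t,st\}$. We put
\[
\kappa:=\sum_{l=1}^L\alpha_{l-1}\big(\tilde q^l_t\hat q_t^{l-1}-\tilde q^l_{st}\hat q_{st}^{l-1}\big),
\]
which is $\alpha(\kappa_1-\kappa_2)$ in the notation of \cite{kaa}. Since $\hat q^l_t-\hat q_{st}^l=\E\,\mathrm{Var}_z\,\phi_l(\mu+s_lz)$, induction gives $s_l>0$ for all $l$, and hence $\kappa>0$.

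\begin{defi}
The network is non-centered if $\hat q^1_{st}>0$, that is, if $\sigma_b>0$ or $\E\phi_1(\sigma_wz)\ne0$.
\end{defi}

This is the condition of \cite{kaa}, with the Gaussian mean taken at the variance that the first layer receives. It holds in every network with biases, and in ReLU and sigmoid networks without them.

We need three further quantities. With $\Theta_1:=0$, let
\[
\Theta_l:=\alpha_{l-1}\hat q^{l-1}_{st}+\sigma_w^2\check q_{st}^{l-1}\Theta_{l-1},\qquad
\gamma_l:=\frac{\sigma_w^2\tilde q^{l+1}_{st}}{\alpha_l},\qquad
V_l(\mu):=\mathrm{Var}_z\,\phi_l'(\mu+s_lz)
\]
for $2\le l\le L-1$. Our new constant is
\begin{equation}
\kappa_3:=2\max_{2\le l\le L-1}\ \gamma_l\,\Theta_l\,\sup_{\mu\in\mathbb R}V_l(\mu),\label{k3}
\end{equation}
with $\kappa_3:=0$ for $L=2$. Gaussian convolution is injective on functions of polynomial growth. In a non-centered network, induction therefore shows that $q^l_{st},\hat q^l_{st},\check q^l_{st},\Theta_l,\gamma_l$ are positive for $2\le l\le L-1$. Thus $\kappa_3>0$ unless all of $\phi_2,\dots,\phi_{L-1}$ are affine.

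\subsection{Sharpness after mean subtraction}

Let $x_1,\dots,x_T$ be independent inputs. The FIM and its mean-subtracted version are
\[
F:=\frac1T\sum_{k,t}\nabla_\theta f_k(x_t)\nabla_\theta f_k(x_t)^\top,\qquad
\bar F:=\frac1T\sum_{k,t}\nabla_\theta \bar f_k(t)\nabla_\theta \bar f_k(t)^\top,
\]
where $\bar f_k(t):=f_k(x_t)-\frac1T\sum_sf_k(x_s)$. As $T\to\infty$, $\bar F$ tends to $\bar F_\infty:=\sum_k\mathrm{Cov}_x(\nabla_\theta f_k)$. We write $\lambda_j(\cdot)$ for the $j$-th largest eigenvalue, taken to be zero when $j$ exceeds the dimension.

Theorem 3.3 of \cite{kaa} gives $\lambda_1(\bar F)\sim\kappa M/T$ for bounded $T\ge 2$. For constant $\rho=M/T$, under the gradient independence assumption, it gives
\begin{equation}
\rho\kappa+c_1\le\lambda_1(\bar F)\le\sqrt{(C\rho\kappa^2+c_2)M}\label{old}
\end{equation}
with constants $c_1,c_2\ge0$.

Below, $\ell:=\log M$ and $\log_+:=\max(\log,0)$. The symbols $o_P$ and $O_P$ refer to the joint law of parameters and inputs, and ``whp'' means with probability tending to one.

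\section{Logarithmic sharpness in batch normalization}

\subsection{Eigenspace of the remaining large eigenvalues}

It is helpful to see informally where large eigenvalues can come from. Suppose we move the incoming weights of one hidden unit along the mean activity $\bar h^{l-1}$, which has length of order $\sqrt M$. The output changes in proportion to the gate of the unit times its backward signal, which is of order $1/\sqrt M$. The gate depends on the input, so mean subtraction does not cancel this change. Moreover, the largest of the backward signals exceeds a typical one by a factor of order $\sqrt{\log M}$.

To make this precise, let $\mathcal U$ be the set of units $a=(l,i)$ with $2\le l\le L-1$. Let $\iota_{(l,i)}\in\mathbb R^P$ equal $\bar h^{l-1}/\sqrt M$ on the $i$-th row of $W^l$ and zero elsewhere. Define directions $\xi_a\in\mathbb R^P$ and backward signals $g_a\in\mathbb R^C$ by $\xi_{(1,i)}:=0$ and
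\begin{align}
\xi_{(l,i)}&:=\iota_{(l,i)}+\sum_{i'}W^l_{ii'}m^{l-1}_{i'}\xi_{(l-1,i')},\label{xi}\\
g_{(l,i)}&:=\text{the $i$-th column of }\sqrt M\,W^L\diag(m^{L-1})W^{L-1}\cdots\diag(m^{l+1})W^{l+1}.\nonumber
\end{align}
For $l=L-1$ the last matrix is $\sqrt MW^L$. For $a=(l,i)$, write $\Theta_a:=\Theta_l$, $\gamma_a:=\gamma_l$, $\chi_a:=\chi^l_i$, $V_a:=V_l(\bar u^l_i)$, and
\[
\nu_a:=\xi_a/\sqrt{\Theta_a},\qquad \omega_a:=\Theta_aV_a|g_a|^2,\qquad S:=\{a\in\mathcal U:|g_a|>\ell^{1/10}\}.
\]

\begin{thm}\label{thm:pop}
Suppose a non-centered network. Then:
\begin{itemize}
\item[(i)] $|S|\le M\exp(-\ell^{1/6})$ whp, and $\lambda_{|S|+1}(\bar F_\infty)=O_P(\ell^{1/5})$.
\item[(ii)] In operator norm, $(\nu_a\cdot\nu_b)_{a,b\in S}=I+o_P(1)$ and $\bar F_\infty=\sum_{a\in S}\omega_a\nu_a\nu_a^\top+o_P(\ell)$.
\item[(iii)] $\max_{j\ge1}|\lambda_j(\bar F_\infty)-\kappa_3\log_+(M/j)|=o_P(\ell)$.
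\end{itemize}
\end{thm}

The proof is given in Supplementary Material B. It expands the gradient in the gate fluctuations $\chi^l$. The terms involving two or more layers of fluctuations have bounded covariance, although the forward and backward passes share their weights.

\subsection{Batch normalization in the last layer}

Our main result shows that a finite sample shifts this spectrum by $\kappa M/T$.

\begin{thm}\label{thm:main}
Suppose a non-centered network, and let $T=T(M)\ge2$ be any sequence. Then
\begin{equation}
\max_{1\le j\le C(T-1)}\Big|\lambda_j(\bar F)-\kappa\frac MT-\kappa_3\log_+\frac Mj\Big|=o_P\Big(\frac MT+\log M\Big).\label{main}
\end{equation}
In particular, if one of $\phi_2,\dots,\phi_{L-1}$ is not affine, then
\[
\frac{\lambda_1(\bar F)}{\kappa M/T+\kappa_3\log M}\to1\quad\text{in probability.}
\]
\end{thm}

The proof is given in Supplementary Material C. The rank of $\bar F$ is at most $C(T-1)$, so (\ref{main}) covers every non-zero eigenvalue.

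For $\kappa_3>0$ and constant $M/T$, the interval (\ref{old}) is replaced by $\lambda_1(\bar F)\sim\kappa_3\log M$. The formula $\kappa M/T$, previously obtained for bounded $T$, is valid exactly when $T=o(M/\log M)$. Once $T\gg M/\log M$, further samples no longer reduce the sharpness to leading order.

As an example, take the ReLU network simulated in Fig.~1 of \cite{kaa}, with $L=3$, $\alpha_l=C=1$ and $(\sigma_w^2,\sigma_b^2)=(2,0)$. Here $\gamma_2=2$, $\Theta_2=1/\pi$ and $\sup V_2=1/4$, so $\lambda_1(\bar F)\sim(\log M)/\pi$ for $T=M$. This quantity stays below $3$ up to $M=10^4$, which may explain why it looked constant in experiments.

The theorem also settles two related cases. Let $F_{BN}$ be the FIM of the fully normalized output $\bar f_k(t)/\sigma_k(\theta)$, where $\sigma_k(\theta)^2:=\frac1T\sum_t\bar f_k(t)^2$.

\begin{cor}\label{cor}
Suppose a non-centered network. With the maximum restricted to $j\le C(T-2)$, Eq.~(\ref{main}) remains true when $\lambda_j(\bar F)$ is replaced by (i) $s_L^2\lambda_j(F_{BN})$, provided $T\to\infty$, or by (ii) $\lambda_{C+j}(F)$, provided $T\ge3$.
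\end{cor}

The proof is given in Supplementary Material D. Part (ii) evaluates the first eigenvalue below the $C$ outliers of the un-normalized FIM, for which \cite{spectra} states the bounds (\ref{old}).

\subsection{Mean subtraction in middle layers}

The directions $\xi_a$ are sharp because a fluctuating gate multiplies a non-zero mean activity. The logarithm disappears if either ingredient is absent.

\begin{thm}\label{thm:mid}
Let $T=T(M)\ge2$ be any sequence.
\begin{itemize}
\item[(i)] If $L=2$, or if $\phi_2,\dots,\phi_{L-1}$ are affine, then $\lambda_1(\bar F)/(1+M/T)$ lies between two positive constants whp.
\item[(ii)] If the batch mean is subtracted from the pre-activations of every layer, then the largest eigenvalue of the FIM is $O_P(1+M/T)$, for any fixed depth and any Lipschitz activations.
\end{itemize}
\end{thm}

The proof is given in Supplementary Material D. Thus, in a deep nonlinear network with $T$ proportional to $M$, the last layer reduces the sharpness from order $M$ to order $\log M$, and the middle layers make it bounded.

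\subsection{Effect on the learning rate}

Linearize the mean-subtracted network at initialization. Its squared loss is quadratic with Hessian $\bar F$, so gradient descent converges for all labels exactly when the learning rate is below $2/\lambda_1(\bar F)$. When $\kappa_3>0$, this threshold is asymptotic to $2/(\kappa M/T+\kappa_3\log M)$. Hence no fixed learning rate is stable for the linearized model at all widths. Under mean subtraction in every layer, the threshold is bounded away from zero in probability whenever $M/T$ is bounded.

\section{Related work}

{\bf Fisher information of random networks.} The problem and the role of mean subtraction are due to \cite{kaa}, which builds on \cite{universal}. An approximately unit-wise structure of the FIM was derived by mean field arguments in \cite{ako}. Gradient independence was justified for limits at finitely many inputs in \cite{yang,arora}, using Gaussian conditioning (see also \cite{bolthausen}). We use the same conditioning, but apply it to traces of Jacobians, where the relative error is $1/M$ rather than $1/\sqrt M$.

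{\bf Neural tangent kernel.} Up to scaling, the FIM has the same non-zero eigenvalues as the neural tangent kernel \cite{jacot}. At proportional width, Fan and Wang \cite{fan} found its limiting spectrum and proved that its norm is bounded, for smooth centered activations without biases. In that setting $\Theta_l=0$, so the effect studied here is absent. Outliers of the conjugate kernel, which involves no backward signals, are analyzed in \cite{benigni,wwf}. Bombari, Amani and Mondelli \cite{bombari} center both activities and backward signals to bound the smallest eigenvalue for smooth activations. Our expansion begins with a similar centering.

{\bf Random Gram matrices.} Combining decoupling with Rudelson's inequality \cite{rudelson} is a standard way to bound the off-diagonal part of a Gram matrix \cite{vershynin,kaushik} or a random principal submatrix \cite{tropp}. It loses a factor $\sqrt{\log M}$, which is just too much when $T$ is of order $M/\log M$. We apply the argument twice, using a tensor-power inequality of the kind behind Welch's bound \cite{welch}.

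\section{Discussion}

The sharpness left by last-layer normalization is governed by extreme units, whereas order parameters describe averages over units. This is why (\ref{k3}) contains a maximum over layers and a supremum over mean pre-activations.

Several questions remain. We have obtained only the leading term, and lower-order terms may be comparable to it at practical widths. When $\kappa_3=0$ and $T$ is at least of order $M/\log M$, we determine the order of $\lambda_{max}$ but not its constant. Finally, our results concern initialization at fixed depth. It would be interesting to know whether the sharp directions persist during training.

\newpage
\appendix
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}
\part*{Supplementary Materials}

\section{Order parameters without gradient independence}

\subsection{Notation and standard tools}

The letter $K$ denotes constants independent of $M$ and $T$, which may change between occurrences. We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ for the Euclidean, operator, Frobenius and $L^p$ norms.

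We write $Z=O_*(c)$ if $\|Z\|_p\le Kp^Kc$ for all $p\ge2$, uniformly in any unit indices. Such bounds are preserved by conditional expectation and averaging, and they multiply by H\"older's inequality. We have $\|W^l\|=O_*(1)$, and the event $\Omega:=\{\max_l\|W^l\|\le K\}$ holds whp. On $\Omega$, $u^l$ and $h^l$ are $K$-Lipschitz in $x$, and $|\delta_k^l(x)|\le K$ for all $x$.

\medskip\noindent{\bf (T1) Gaussian Poincar\'e inequality} \cite{pisier}. A locally Lipschitz function $\Phi$ of a standard Gaussian vector satisfies $\|\Phi-\E\Phi\|_p\le K\sqrt p\,\||\nabla\Phi|\|_p$ for $p\ge2$.

\medskip\noindent{\bf (T2) Smoothness in the covariance.} Fix a Borel function $\Phi$ on $\mathbb R^n$ with $|\Phi(y)|\le K(1+|y|^2)$, and let $\Psi(Q):=\E\Phi(y)$ for $y\sim\mathcal N(0,Q)$. Let $Q_0\succ0$ and $r\ge1$. If the derivatives of $\Psi$ of orders $1,\dots,r-1$ vanish at $Q_0$, then
\[
|\Psi(Q)-\Psi(Q_0)|\le K\|Q-Q_0\|^r\quad\text{for all }Q\succeq0 .
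\]
Indeed, differentiating the Gaussian density shows that $\Psi$ is smooth near $Q_0$, where Taylor's theorem applies. Elsewhere we use $|\Psi(Q)|\le K(1+\|Q\|)$.

\medskip\noindent{\bf (T3) Rudelson's inequality} \cite{rudelson}. Let $B_t$ be independent positive semi-definite matrices of dimension at most $KM^2$. With $\mu=\|\sum_t\E B_t\|$ and $b=\E\max_t\|B_t\|$,
\[
\E\Big\|\sum_t(B_t-\E B_t)\Big\|\le K\big(\sqrt{\ell\mu b}+\ell b\big),\qquad \E\Big\|\sum_tB_t\Big\|\le K(\mu+\ell b).
\]
To obtain this form, call the first expectation $e$. Symmetrization and the matrix Khintchine inequality give $e\le K\sqrt\ell\,\E\|\sum B_t^2\|^{1/2}\le K\sqrt{\ell b(\mu+e)}$.

\medskip\noindent{\bf (T4) Decoupling} \cite{vershynin}. Let $y_t$ be independent, and let $(y_t')$ be an independent copy. For matrix-valued functions $k_{st}$, the corresponding block matrices satisfy
\[
\E\|(k_{st}(y_s,y_t)1_{s\ne t})_{s,t}\|\le4\,\E\|(k_{st}(y'_s,y_t))_{s,t}\|.
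\]
Indeed, the left matrix is four times the average of its restrictions to $J\times J^c$ over all index sets $J$. Each restriction has the law of a submatrix of the right matrix.

\subsection{Forward signals}

Throughout, $x$ and $x'$ are independent inputs.

\begin{lem}\label{fw}
Up to errors $O_*(M^{-1/2})$,
\[
\frac{|h^l(x)|^2}{M_l}=\hat q^l_t,\quad \frac{h^l(x)\cdot h^l(x')}{M_l}=\hat q^l_{st},\quad \frac{|d^l(x)|^2}{M_l}=\check q^l_t,\quad \frac{d^l(x)\cdot d^l(x')}{M_l}=\check q^l_{st},
\]
\[
\frac{|\bar h^l|^2}{M_l}=\hat q^l_{st},\qquad \frac{|\tilde h^l(x)|^2}{M_l}=\hat q^l_t-\hat q^l_{st},\qquad \frac{|m^l|^2}{M_l}=\check q^l_{st}.
\]
Moreover, $\bar h^l\cdot\tilde h^l(x)$, $\tilde h^l(x)\cdot\tilde h^l(x')$ and $\chi^l(x)\cdot\chi^l(x')$ are $O_*(M^{1/2})$.
\end{lem}

\begin{proof}
We prove the first line by induction, the claims for $h^0$ being standard. Given the inputs and the lower layers, the pairs $(u^l_i(x),u_i^l(x'))$ are i.i.d.\ $\mathcal N(0,Q)$. By induction, $\|Q-Q_0\|=O_*(M^{-1/2})$, where $Q_0=q^l_{st}\mathbf1\mathbf1^\top+s_l^2I\succ0$. By the Marcinkiewicz--Zygmund inequality, each of the four averages is within $O_*(M^{-1/2})$ of its conditional mean. By (T2) with $r=1$, that mean is within $O_*(M^{-1/2})$ of the stated value. The other claims follow by expanding the inner products and taking conditional expectations over inputs.
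\end{proof}

\subsection{Backward signals}

Let $\beta:=\sigma_w^2/M_{L-1}$, and let $w_k\sim\mathcal N(0,\beta I)$ be the $k$-th row of $W^L$. For vectors $e=(e^l,\dots,e^{L-1})$, define
\[
N_l(e):=\diag(e^l)(W^{l+1})^\top\diag(e^{l+1})\cdots(W^{L-1})^\top\diag(e^{L-1}),
\]
so that $\delta^l_k(x)=N_l(d(x))w_k$.

\begin{lem}\label{trace}
Let each of $e^j$ and $e'^j$ be one of $d^j(x)$, $d^j(x')$, $\chi^j(x)$, $\chi^j(x')$, $m^j$, or a deterministic vector of signs. Uniformly in these choices,
\[
\beta\,\Tr\big[N_l(e)N_l(e')^\top\big]=\prod_{j=l}^{L-1}\frac{\sigma_w^2\,e^j\cdot e'^j}{M_j}+O_*(1/M).
\]
\end{lem}

\begin{proof}
The trace and the product are both linear in each $e^j$ and each $e'^j$. Substitute $\chi^j=d^j-m^j$, and write each occurrence of $m^j$ as $\E_yd^j(y)$ with its own fresh input $y$. By Jensen's inequality, it suffices to treat the case where every vector is a sign vector or a gate vector at one of $n\le2L$ inputs $y_1,\dots,y_n$. We fix these inputs and obtain bounds that do not depend on them.

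Let $U^j:=(u^j(y_r))_{r\le n}$, and let $\Pi_j$ project onto the span of the $h^{j-1}(y_r)$. With independent copies $W_\circ^j$ of the weights, put
\[
\hat W^j:=W^j(I-\Pi_j)+W_\circ^j\Pi_j .
\]
Condition on all variables of the layers below $j$. Then $\hat W^j$ has the law of $W^j$ and is independent of $U^j$, which depends on $W^j$ only through $W^j\Pi_j$. Also, the conditional law of $U^j$ depends only on $U^{j-1}$. The joint law therefore factorizes: the $\hat W^j$ are independent Gaussian matrices, jointly independent of all the $U^j$ and hence of $e,e'$.

The difference $W^j-\hat W^j$ has rank at most $n$ and norm $O_*(1)$. Replacing the factors one at a time, we see that putting $\hat W^j$ in place of $W^j$ changes the trace by $O_*(1)$.

Now condition on $e,e'$. The identity $\E(\hat W^j)^\top D\hat W^j=\sigma_w^2M_{j-1}^{-1}(\Tr D)I$, applied from $j=L-1$ downwards, shows that $\beta$ times the mean of the new trace is the stated product. The gradient of the trace with respect to $\hat W^j$ is a sum of two matrices of operator norm $O_*(1)$, so its Frobenius norm is $O_*(\sqrt M)$. The entries of $\hat W^j$ have variance $O(1/M)$. By (T1), the trace fluctuates by $O_*(1)$.
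\end{proof}

Let $X(x)$ be the $P\times C$ matrix with columns $X_k(x):=(\nabla_\theta f_k(x)-\E_x\nabla_\theta f_k)/\sqrt M$.

\begin{lem}\label{ntk}
The entries of $X(x)^\top X(x)-\kappa I_C$ and of $X(x)^\top X(x')$ are $O_*(M^{-1/2})$.
\end{lem}

\begin{proof}
For $l<L$, apply (T1) in $W^L$, and then Lemmas \ref{trace} and \ref{fw}:
\[
\delta^l_k(x)\cdot\delta^l_{k'}(x')=1_{k=k'}\,\beta\,\Tr[N_l(d(x))N_l(d(x'))^\top]+O_*(M^{-1/2})=1_{k=k'}\,\tilde q^l_{st}+O_*(M^{-1/2}).
\]
For equal inputs, the same holds with $\tilde q^l_t$. Insert these estimates and Lemma \ref{fw} into
\[
\nabla_\theta f_k(x)\cdot\nabla_\theta f_{k'}(x')=\sum_{l=1}^L\big(\delta^l_k(x)\cdot\delta^l_{k'}(x')\big)\big(h^{l-1}(x)\cdot h^{l-1}(x')+1\big),
\]
and center by taking conditional expectations.
\end{proof}

\section{Eigenspace of the remaining large eigenvalues}

For a vector- or matrix-valued function $Y(x)$, put $\tn Y:=\|\E_xYY^\top\|^{1/2}$. This is the operator norm of the map $v\mapsto Y(\cdot)^\top v$ into $L^2$. It satisfies the triangle inequality and does not increase when $\E_xY$ is subtracted. By (T1), $\tn{\tilde h^l}\le K$ and $\tn{\tilde u^l}\le K$ on $\Omega$.

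\subsection{Expansion in gate fluctuations}

For $J\subset\mathcal U$, let $Y_J(x):=\sum_{a\in J}\chi_a(x)\xi_ag_a^\top$.

\begin{lem}\label{expand}
$\tn{\sqrt MX-Y_{\mathcal U}}=O_P(1)$.
\end{lem}

\begin{proof}
Fix an output $k$. On $\Omega$ the bias gradients are bounded. Split the weight gradient as $\delta^l_k(\tilde h^{l-1})^\top+\delta_k^l(\bar h^{l-1})^\top$. The first part, viewed as a vector, has bounded $\tn\cdot$ on $\Omega$, because for every matrix $D$,
\[
\E_x\big((\delta^l_k)^\top D\tilde h^{l-1}\big)^2\le K\E_x|D\tilde h^{l-1}|^2\le K\|D\|_F^2 .
\]
The second part is zero for $l=1$ and constant in $x$ for $l=L$. For the other layers, substitute $d^j=m^j+\chi^j$ into $\delta_k^l=N_l(d)w_k$ and expand. The term without any $\chi$ is constant in $x$. The terms with exactly one $\chi$ have mean zero, and unrolling (\ref{xi}) shows that their sum over all layers is the $k$-th column of $Y_{\mathcal U}$.

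Each remaining term of $\delta^l_k$ has the form $N(x)w_k$, where $N(x)=N_l(e(x))$ contains at least two factors $\chi^j(x)$. Since $|\bar h^{l-1}|^2=O_P(M)$, it suffices to show that $\Gamma:=\E_x[Nw_kw_k^\top N^\top]$ has norm $O_P(1/M)$.

The function $N(\cdot)$ is independent of $w_k$, and $\|\E_{w_k}\Gamma\|=\beta\|\E_xNN^\top\|=O_*(1/M)$. Let $n_i(x)$ be the rows of $N(x)$. The entry $\Gamma_{ii'}=w_k^\top\E_x[n_in_{i'}^\top]w_k$ is a Gaussian quadratic form, with variance at most
\[
2\beta^2\|\E_xn_in_{i'}^\top\|_F^2=2\beta^2\,\E_{x,x'}\big[(n_i(x)\cdot n_i(x'))(n_{i'}(x)\cdot n_{i'}(x'))\big].
\]
Summing over $i,i'$ gives
\[
\E\|\Gamma-\E_{w_k}\Gamma\|_F^2\le2\,\E\big(\beta\,\Tr[N(x)N(x')^\top]\big)^2 .
\]
Apply Lemma \ref{trace}. At least two factors of the product are $O_*(M^{-1/2})$ by Lemma \ref{fw}, and the others are bounded. The right side is therefore $O(M^{-2})$.
\end{proof}

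\subsection{Overlaps between units}

Define matrices indexed by $\mathcal U$ by $A_{ab}:=\xi_a\cdot\xi_b$ and $B_{ab}:=\E_x\chi_a\chi_b$. Neither depends on $W^L$.

\begin{lem}\label{gram}
$\|A\|$ and $\|B\|$ are $O_P(1)$. Whp, all entries of $A-\diag(\Theta_a)$ and $B-\diag(V_a)$ are at most $M^{-1/5}$ in absolute value.
\end{lem}

\begin{proof}
\emph{The matrix $A$.} Let $\Xi_l$ have columns $\xi_{(l,i)}$, and put $H:=\Xi_{l-1}\diag(m^{l-1})$. For $a=(l,i)$ we have $\xi_a=\iota_a+Hw$, where $w$ is the $i$-th row of $W^l$ and is independent of $H$. The $\iota_a$ are mutually orthogonal with norms $O_*(1)$, so induction gives $\|\Xi_l\|=O_*(1)$. By (T1), Lemma \ref{fw} and induction,
\[
A_{aa}=\frac{|\bar h^{l-1}|^2}{M}+\frac{\sigma_w^2}{M_{l-1}}\sum_{i'}(m^{l-1}_{i'})^2|\xi_{(l-1,i')}|^2+O_*(M^{-1/2})=\Theta_l+O_*(M^{-1/2}).
\]
If $b\ne a$ lies in layer $l$ or below, then $\xi_b$ is orthogonal to $\iota_a$ and does not depend on $w$. Hence $A_{ab}=\xi_b^\top Hw=O_*(M^{-1/2})$. A union bound finishes this part.

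\emph{The entries of $B$.} We use a quantitative form of the asymptotic normality of random projections \cite{df}. Fix $a=(l,i)$ and a bounded Borel function $\varphi$, and put $\bar\varphi(\mu):=\E\varphi(\mu+s_lz)$. Let $\psi(x)$ be bounded by $K$ and depend only on the lower layers and the other units of layer $l$. Set
\[
Z:=\E_x\big[\big(\varphi(u^l_i(x))-\bar\varphi(\bar u^l_i)\big)\psi(x)\big].
\]
Take $n=60$ independent inputs $x_1,\dots,x_n$. Integrating first over the weights and bias of unit $a$ gives
\[
\E Z^n=\E\Big[\Psi(Q)\prod_{r=1}^n\psi(x_r)\Big],\qquad \Psi(Q):=\E_{y\sim\mathcal N(0,Q)}\prod_{r=1}^n\big(\varphi(y_0+y_r)-\bar\varphi(y_0)\big).
\]
Here $Q$ is the conditional covariance of $(\bar u^l_i,\tilde u^l_i(x_1),\dots,\tilde u^l_i(x_n))$. By Lemma \ref{fw},
\begin{equation}
\|Q-Q_0\|=O_*(M^{-1/2}),\qquad Q_0:=\diag(q^l_{st},s_l^2,\dots,s_l^2)\succ0.\label{Q}
\end{equation}

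Suppose row $r\ge1$ of $Q$ agrees with that of $Q_0$. Then $y_r\sim\mathcal N(0,s_l^2)$ is independent of the other coordinates, and $\Psi(Q)=0$. A partial derivative of order less than $n/2$ in the entries of the symmetric matrix $Q$ leaves some such row untouched, so it vanishes at $Q_0$. By (T2), $\E Z^n\le K\E\|Q-Q_0\|^{n/2}\le KM^{-15}$. Thus, for fixed $c>0$, we have $\Pr(|Z|>cM^{-1/5})=O(M^{-3})$.

If $b\ne a$ lies in layer $l$ or below, the choice $(\varphi,\psi)=(\phi'_l,\chi_b)$ gives $Z=B_{ab}$. The choices $(\phi_l',1)$ and $((\phi_l')^2,1)$ control $B_{aa}-V_a$. A union bound over the $O(M^2)$ entries finishes this part.

\emph{The norm of $B$.} It suffices to prove $\tn{\chi^l}=O_P(1)$ for each $l\ge2$. As is usual for kernel random matrices, we separate the linear part. With $\varphi=\phi_l'$, let
\[
c(\mu):=\E[z\varphi(\mu+s_lz)]/s_l,\qquad \varrho(\mu,y):=\varphi(\mu+y)-\bar\varphi(\mu)-c(\mu)y .
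\]
Then $c$ is bounded and $\E\varrho(\mu,s_lz)=\E[z\varrho(\mu,s_lz)]=0$. Put $r_i(x):=\varrho(\bar u^l_i,\tilde u^l_i(x))$. Since $\chi^l$ is the centered version of $\diag(c(\bar u^l))\tilde u^l+r$, it remains to bound $\tn r$.

On $\Omega$, the diagonal of $\E_xrr^\top$ is bounded. For $i\ne i'$, conditional independence of the two units gives
\[
\E(\E_xr_ir_{i'})^2=\E\Psi_2(Q)^2,\qquad \Psi_2(Q):=\E_{y\sim\mathcal N(0,Q)}\varrho(y_0,y_1)\varrho(y_0,y_2),
\]
where $Q$ is as in (\ref{Q}) with $n=2$. The untouched-row argument shows that $\Psi_2$ and its first derivatives vanish at $Q_0$, except possibly the derivative in $Q_{12}$. Differentiating the density shows that this one equals $s_l^{-4}\E[y_1y_2\varrho(y_0,y_1)\varrho(y_0,y_2)]=0$. By (T2), $\E\Psi_2(Q)^2\le KM^{-2}$. Hence the off-diagonal part of $\E_xrr^\top$ has Frobenius norm $O_P(1)$.
\end{proof}

\subsection{Units with large backward signals}

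Condition on all layers below $L$. The $C$ vectors $(g_{a,k})_{a\in\mathcal U}$ are then i.i.d.\ centered Gaussian. Their covariance $\Lambda$ satisfies $\|\Lambda\|\le K$ whp. We also have
\begin{equation}
\E\sum_{a\in\mathcal U}(\Lambda_{aa}-\gamma_a)^2\le K.\label{var}
\end{equation}
To see this, take a sign vector $\epsilon$, and apply Lemma \ref{trace} with $e=(\epsilon,m^{l+1},\dots,m^{L-1})$ and $e'=(\mathbf1,m^{l+1},\dots,m^{L-1})$. After multiplication by $M$, it reads
\[
\sum_i\epsilon_i(\Lambda_{(l,i),(l,i)}-\hat\gamma_l)=O_*(1),\qquad \hat\gamma_l:=\frac{\sigma_w^2}{\alpha_l}\prod_{j=l+1}^{L-1}\frac{\sigma_w^2|m^j|^2}{M_j}=\gamma_l+O_*(M^{-1/2}).
\]
Squaring and averaging over $\epsilon$ gives (\ref{var}).

Write $\Delta_J$ for the principal submatrix of $\Delta$ on $J$, and $\Pi_J$ for the coordinate projector.

\begin{lem}\label{restrict}
For $\Delta=A-\diag(\Theta_a)$ and for $\Delta=B-\diag(V_a)$, we have $\|\Delta_S\|=o_P(1)$.
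\end{lem}

\begin{proof}
By Lemma \ref{gram}, we may fix the lower layers and assume that $\|\Delta\|,\|\Lambda\|\le K_0$ for a constant $K_0$, and that $\max|\Delta_{ab}|\le M^{-1/5}$. Constants in this proof may depend on $K_0$.

We first compare $S$ with a set whose elements are chosen independently. Let $g'$ be independent of $g$ and Gaussian of the same form, with $K_0I-\Lambda$ in place of $\Lambda$. The vectors $g_a+g_a'$ are i.i.d.\ $\mathcal N(0,K_0I_C)$. Hence $J:=\{a:|g_a+g'_a|>\ell^{1/10}/2\}$ contains each unit independently, with a probability $\varepsilon\le K\exp(-\ell^{1/5}/K)$. For $a\in S$,
\[
\Pr(a\notin J\mid g)\le\Pr(|g'_a|>\ell^{1/10}/2)\le\varepsilon .
\]
Thus $(1-\varepsilon)\Pi_S\preceq\E[\Pi_J\mid g]$. Multiply on both sides by $H_\pm:=(K_0I\pm\Delta)^{1/2}$ and use Jensen's inequality. Since $\max_\pm\|H_\pm\Pi_SH_\pm\|=K_0+\|\Delta_S\|$ for non-empty $S$, we obtain
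\[
(1-\varepsilon)(K_0+\|\Delta_S\|)\le K_0+\E[\|\Delta_J\|\mid g].
\]

It remains to show that $\E\|\Delta_J\|\to0$, for which we follow \cite{tropp}. Let $J'$ be an independent copy of $J$. By (T4), $\E\|\Delta_J\|\le M^{-1/5}+4\E\|\Pi_J\Delta\Pi_{J'}\|$. Apply (T3) first in $J'$, and then in $J$ to diagonal matrices:
\[
\E\|\Pi_J\Delta\Pi_{J'}\|^2\le K\varepsilon+K\ell\,\E\max_b\sum_{a\in J}\Delta_{ab}^2\le K\big(\varepsilon\ell+\ell^2M^{-2/5}\big)\to0.\qedhere
\]
\end{proof}

\begin{lem}\label{order}
Let $\omega_{(j)}$ be the $j$-th largest of the $\omega_a$, $a\in\mathcal U$, and zero for $j>|\mathcal U|$. Then $\max_j|\omega_{(j)}-\kappa_3\log_+(M/j)|=o_P(\ell)$.
\end{lem}

\begin{proof}
If $\kappa_3=0$, every $\omega_a$ vanishes. Otherwise, let $n(y):=\#\{a:\omega_a>y\kappa_3\ell\}$. We show that $n(y)=0$ whp for $y>1$, and that $n(y)=M^{1-y+o_P(1)}$ for $0<y<1$. The lemma then follows by monotonicity, using an arbitrarily fine finite grid of values $y$.

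Call $a$ regular if $|\Lambda_{aa}-\gamma_a|\le1/\ell$. By (\ref{var}), there are $O_P(\ell^2)$ irregular units. They are determined by the lower layers, so a Gaussian union bound gives $\max\omega_a=O_P(\log\ell)$ over them. For a regular unit, $\Theta_aV_a\Lambda_{aa}\le\kappa_3/2+o(1)$, and $|g_a|^2/\Lambda_{aa}$ is conditionally chi-squared with $C$ degrees of freedom. The conditional probability of $\omega_a>y\kappa_3\ell$ is thus at most $M^{-y+o(1)}$. Markov's inequality gives both upper bounds.

For the lower bound, fix $y<y'<1$ and $\epsilon>0$ with $(1-4\epsilon)y'>y$. Let $l$ attain the maximum in (\ref{k3}). By continuity, $V_l\ge(1-\epsilon)\sup V_l$ on some interval. Given the layers below $l$, the $\bar u^l_i$ are i.i.d.\ centered Gaussian, with variance tending in probability to $q_{st}^l>0$. Hence, for some $c>0$, whp at least $cM$ regular units of layer $l$ have $\bar u^l_i$ in this interval.

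Each row of $\Lambda$ has at most $K/\epsilon^2$ entries exceeding $\epsilon\gamma_l$ in absolute value. A greedy selection therefore retains $c'M$ of these units, with $c'>0$, such that $|\Lambda_{ab}|\le\epsilon\gamma_l$ for $a\ne b$. For large $M$, the increments $g_{a,1}-g_{b,1}$ between retained units have conditional variance at least $2\gamma_l(1-2\epsilon)$.

Divide the retained units into groups of size $\lceil M^{y'}\rceil$. Compare each group with independent $\mathcal N(0,\gamma_l(1-2\epsilon))$ variables by the Sudakov--Fernique inequality. The maximum of $g_{a,1}$ over the group has conditional mean at least $(1-o(1))\sqrt{2\gamma_l(1-2\epsilon)y'\ell}$, and its variance is bounded by (T1). So, with conditional probability $1-o(1)$, the group contains a unit with $\omega_a\ge(1-4\epsilon)y'\kappa_3\ell$. By Markov's inequality, whp at least half of the groups do. This gives $n(y)\ge c''M^{1-y'}$ with $c''>0$, and $y'$ can be arbitrarily close to $y$.
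\end{proof}

\subsection{Proof of Theorem \ref{thm:pop}}

When $\|\Lambda\|\le K$, the conditional mean of $|S|$ is at most $KM\exp(-\ell^{1/5}/K)$. Markov's inequality gives the bound on $|S|$. Gaussian tails also give $\max_a|g_a|^2=O_P(\ell)$.

For any matrix $D$ and any $J\subset\mathcal U$, treating the $C$ coordinates of $g_a$ separately gives
\begin{equation}
\Big\|\sum_{a,b\in J}D_{ab}(g_a\cdot g_b)\xi_a\xi_b^\top\Big\|\le C\|A\|\,\|D_J\|\max_{a\in J}|g_a|^2.\label{schur}
\end{equation}
For $D=B$ the left side is $\tn{Y_J}^2$. Taking $J=S$ and $J=\mathcal U\setminus S$, and using Lemmas \ref{expand} and \ref{gram}, we find
\[
\tn{Y_S}=O_P(\ell^{1/2}),\qquad\tn{\sqrt MX-Y_S}=O_P(\ell^{1/10}).
\]
We have $\bar F_\infty=M\E_xXX^\top$, and $Y_S(x)^\top v=0$ for every $v$ orthogonal to the $|S|$ vectors $\xi_a$. The min--max principle gives (i).

The same two bounds give $\|\bar F_\infty-\E_xY_SY_S^\top\|=O_P(\ell^{3/5})$. By Lemma \ref{restrict} and (\ref{schur}) with $D=B-\diag(V_a)$, the matrix $\E_xY_SY_S^\top$ is within $o_P(\ell)$ of $\sum_{a\in S}\omega_a\nu_a\nu_a^\top$. Lemma \ref{restrict} for $A$ gives the near-orthonormality, which proves (ii).

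Finally, $\sum_{a\in S}\omega_a\nu_a\nu_a^\top$ has the same non-zero eigenvalues as $(\sqrt{\omega_a\omega_b}\,\nu_a\cdot\nu_b)_{a,b\in S}$. This matrix is within $o_P(\ell)$ of $\diag(\omega_a)_{a\in S}$. Outside $S$ we have $\omega_a\le K\ell^{1/5}$. Weyl's inequality and Lemma \ref{order} give (iii). \qed

\section{Batch normalization in the last layer}

\subsection{Reduction to the reversed FIM}

Let $\mathbf X:=[X(x_1),\dots,X(x_T)]$, $\Sigma:=\bar F_\infty/M$ and $\zeta:=T\ell/M$. We will prove
\begin{equation}
\max_{j\le CT}\big|\lambda_j(\mathbf X^\top\mathbf X)-\kappa-T\lambda_j(\Sigma)\big|=o_P(1+\zeta).\label{goal}
\end{equation}
This implies Theorem \ref{thm:main}. Indeed, with $G:=I_T-\mathbf1\mathbf1^\top/T$, we have $\bar F=\frac MT\mathbf X(G\otimes I_C)\mathbf X^\top$. The projector has corank $C$, so interlacing gives
\begin{equation}
\lambda_{j+C}(\mathbf X^\top\mathbf X)\le\tfrac TM\lambda_j(\bar F)\le\lambda_j(\mathbf X^\top\mathbf X).\label{inter}
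\end{equation}
Now use Theorem \ref{thm:pop}(iii), and note that replacing $j$ by $j+C$ changes $\log_+(M/j)$ by at most $\log(1+C)$.

If $T>M^2$, Lemma \ref{ntk} gives $\E\|\mathbf X\mathbf X^\top-T\Sigma\|_F^2\le T\,\E\|X(x)\|_F^4\le KT=o(\zeta^2)$, and (\ref{goal}) follows. From now on, $T\le M^2$.

Let $p:=2\lceil\ell\rceil$, and let $\Pi$ project onto the eigenvectors of $\bar F_\infty$ with eigenvalues above $\ell^{1/4}$. By Theorem \ref{thm:pop}, Lemma \ref{ntk} and Markov's inequality for $p$-th moments, whp $\theta$ has the following properties:
\begin{itemize}
\item $\|\Sigma\|\le K\ell/M$ and $r:=\mathrm{rank}\,\Pi\le M\exp(-\ell^{1/6})$;
\item the entries in Lemma \ref{ntk} have $L^p$ norm over the inputs at most $\varepsilon:=\ell^KM^{-1/2}$.
\end{itemize}
We fix such a $\theta$. All expectations in the rest of this section are over inputs. The choice of $p$ ensures that a maximum over $T^2$ variables costs only a constant factor in $L^p$ or $L^{p/2}$.

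\subsection{Two estimates on Gram matrices}

\begin{lem}\label{tensor}
For every fixed matrix $D$, $\|X_k(x)^\top DX_{k'}(x')\|_p\le\varepsilon\|D\|$. Moreover, $\||\Pi X_k(x)|^2\|_{p/2}\le\varepsilon\sqrt r$.
\end{lem}

\begin{proof}
Let $\tau_k:=\E X_k^{\otimes p}$, so that $|\tau_k|^2=\E(X_k(x)\cdot X_k(x'))^p\le\varepsilon^p$. Then
\[
\E(X_k(x)^\top DX_{k'}(x'))^p=\langle\tau_k,D^{\otimes p}\tau_{k'}\rangle\le\|D\|^p\varepsilon^p .
\]
Viewing $\Pi$ as a tensor of order two and length $\sqrt r$, we also get $\E|\Pi X_k|^p=\langle\Pi^{\otimes p/2},\tau_k\rangle\le r^{p/4}\varepsilon^{p/2}$.
\end{proof}

The next lemma is a form of the argument in \cite[Theorem 5.62]{vershynin}.

\begin{lem}\label{step}
Let $Z_1,\dots,Z_T$ be i.i.d.\ matrices with $C$ columns and at most $KM^2$ rows. Let $\mathbf Z=[Z_1,\dots,Z_T]$, and let $\mathbf Z'$ be an independent copy. Put
\[
\mu_Z:=T\|\E Z_1Z_1^\top\|,\qquad b_Z:=\E\max_t\|Z_t\|_F^2,\qquad c_Z:=\E\max_{s,t}\|Z_s'^\top Z_t\|_F^2 .
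\]
Then
\begin{align}
\E\max_t\|\mathbf Z'^\top Z_t\|_F^2&\le K(\mu_Zb_Z+\ell c_Z),\label{s1}\\
\E\|\mathbf Z\|^2&\le b_Z+K\big(\mu_Z+\sqrt{\ell\mu_Zb_Z}+\ell\sqrt{c_Z}\big).\label{s2}
\end{align}
\end{lem}

\begin{proof}
Given $\mathbf Z$, apply (T3) to the diagonal matrices $\diag(\|Z_s'^\top Z_t\|_F^2)_{t\le T}$, which are independent over $s$. Their means sum to a matrix of norm at most $\mu_Z\max_t\|Z_t\|_F^2$. This gives (\ref{s1}).

Next, (T3) gives $\E\|\mathbf Z'\|^2\le K(\mu_Z+\ell b_Z)$. Given $\mathbf Z'$, apply (T3) to the matrices $\mathbf Z'^\top Z_tZ_t^\top\mathbf Z'$, and use (\ref{s1}):
\[
\E\|\mathbf Z'^\top\mathbf Z\|^2\le K\mu_Z\E\|\mathbf Z'\|^2+K\ell(\mu_Zb_Z+\ell c_Z)\le K(\mu_Z^2+\ell\mu_Zb_Z+\ell^2c_Z).
\]
By (T4), $\E\|\mathbf Z\|^2\le b_Z+4\E\|\mathbf Z'^\top\mathbf Z\|$, which gives (\ref{s2}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $\mathbf Y:=\Pi\mathbf X$ and $\mathbf R:=(I-\Pi)\mathbf X$, with blocks $Y_t$ and $R_t$. Let $\mathcal O$ be $\mathbf R^\top\mathbf R$ with its diagonal $C\times C$ blocks removed. Then
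\begin{equation}
\mathbf X^\top\mathbf X=\kappa I+\mathbf Y^\top\mathbf Y+\mathcal O+\diag\big(X(x_t)^\top X(x_t)-\kappa I_C-Y_t^\top Y_t\big)_{t\le T}.\label{split}
\end{equation}

\emph{The sharp part.} By Lemma \ref{tensor}, $b_Y:=\E\max_t\|Y_t\|_F^2\le K\varepsilon\sqrt r$, which tends to zero faster than any power of $1/\ell$. The last term of (\ref{split}) therefore has expected norm at most $K\varepsilon+b_Y=o(1)$. By (T3),
\[
\E\|\mathbf Y\mathbf Y^\top-T\Pi\Sigma\|\le K\big(\sqrt{\ell\zeta b_Y}+\ell b_Y\big)=o(1+\zeta).
\]
Moreover, $T\|\Sigma-\Pi\Sigma\|\le\mu:=\zeta\ell^{-3/4}$. Hence $\max_j|\lambda_j(\mathbf Y^\top\mathbf Y)-T\lambda_j(\Sigma)|=o_P(1+\zeta)$.

\emph{The remaining part.} Let $\mathbf R'$ be an independent copy of $\mathbf R$, and put $z:=(\E\|\mathbf R'^\top\mathbf R\|^2)^{1/2}$ and $a:=\E\|\mathbf R\|^2$. Both are finite. In the notation of Lemma \ref{step}, we have $\mu_R\le\mu$ and $b_R\le K$, and Lemma \ref{tensor} gives $c_R\le K\varepsilon^2$. By (T4),
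\[
\E\|\mathcal O\|\le4z,\qquad a\le K(1+z).
\]
Now condition on $\mathbf R'$ and consider the i.i.d.\ matrices $Z_t:=\mathbf R'^\top R_t$. They satisfy
\[
\mu_Z\le\mu\|\mathbf R'\|^2,\qquad \E b_Z\le K(\mu+\ell\varepsilon^2),\qquad c_Z\le K\varepsilon^2\|\mathbf R'\|^4 .
\]
The second bound is (\ref{s1}) for $\mathbf R$. The third is Lemma \ref{tensor} with $D=\mathbf R'\mathbf R'^\top$. Apply (\ref{s2}) to $\mathbf Z$, and average over $\mathbf R'$ using the Cauchy--Schwarz inequality:
\[
z^2\le K\Big(\mu+\ell\varepsilon^2+\mu a+\sqrt{\ell\mu a(\mu+\ell\varepsilon^2)}+\ell\varepsilon a\Big)\le K\vartheta(1+z),\qquad\vartheta:=\sqrt\ell\,\mu+\ell\varepsilon .
\]
Thus $z\le K(\sqrt\vartheta+\vartheta)$. Since $\vartheta=\zeta\ell^{-1/4}+o(1)$, we conclude that $\E\|\mathcal O\|=o(1+\zeta)$.

Weyl's inequality in (\ref{split}) now gives (\ref{goal}), and hence Theorem \ref{thm:main}. \qed

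\section{Variance normalization and middle layers}

Let $H^l:=[h^l(x_1),\dots,h^l(x_T)]$ and $\tilde H^l:=H^l-\bar h^l\mathbf1^\top$. Fix $\theta\in\Omega$ and unit vectors $v,w$. Then $v^\top\tilde H^lw$ is a centered $K$-Lipschitz function of the Gaussian vector $(x_1,\dots,x_T)$. Gaussian concentration and a union bound over $1/4$-nets of the two spheres give, whp,
\begin{equation}
\|H^lG\|^2\le\|\tilde H^l\|^2\le K(M+T).\label{net}
\end{equation}
Put $\Gamma:=H^{L-1}G(H^{L-1})^\top/T$. Averaging Lemma \ref{fw} over pairs of samples gives
\begin{equation}
\beta\,\Tr\,\Gamma=(1-1/T)s_L^2+o_P(1).\label{tr}
\end{equation}

\subsection{Proof of Corollary \ref{cor}}

We have $\sigma_k(\theta)^2=w_k^\top\Gamma w_k$. Its variance over $w_k$ is at most $2\beta^2\|\Gamma\|\Tr\,\Gamma=O_P(1/M+1/T)$. So $\sigma_k(\theta)^2\to s_L^2$ in probability when $T\to\infty$.

Let $\mathbf X_k:=[X_k(x_1),\dots,X_k(x_T)]$. Differentiating the normalized output gives
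\[
F_{BN}=\frac MT\sum_k\sigma_k(\theta)^{-2}\,\mathbf X_kG_k\mathbf X_k^\top,
\]
where $G_k$ projects orthogonally to $\mathbf1$ and $(\bar f_k(t))_t$. In the semi-definite order, $s_L^2F_{BN}$ therefore lies between $(1\pm o_P(1))\frac MT\mathbf X\mathcal G\mathbf X^\top$ for a projector $\mathcal G$ of corank $2C$. Part (i) follows from (\ref{goal}), Theorem \ref{thm:pop}(iii), and the interlacing (\ref{inter}) with $2C$ in place of $C$.

For (ii), $F-\bar F$ is positive semi-definite of rank at most $C$. Hence $\lambda_{j+C}(\bar F)\le\lambda_{j+C}(F)\le\lambda_j(\bar F)$. \qed

\subsection{Proof of Theorem \ref{thm:mid}}

Let $U^l$ be the $M_l\times T$ matrix of pre-activations. A dot denotes the derivative along a unit direction $\dot\theta$.

(i) We have $\dot U^l=\dot W^lH^{l-1}+\dot b^l\mathbf1^\top+W^l\dot H^{l-1}$. Since $H^0=\tilde H^0$, Eq.~(\ref{net}) gives $\|\dot H^1\|_F\le K\sqrt{M+T}$. For $l\ge2$,
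\[
\|\dot U^lG\|_F\le\|H^{l-1}G\|+K\|\dot H^{l-1}G\|_F .
\]
In an affine layer, $\dot H^lG$ is a constant multiple of $\dot U^lG$. By induction, whp $\dot\theta^\top\bar F\dot\theta=\|\dot U^LG\|_F^2/T\le K(1+M/T)$ for all $\dot\theta$. Conversely, $\Gamma$ is a principal submatrix of $\bar F$ and has rank at most $\min(M_{L-1},T)$. The lower bound follows from (\ref{tr}).

(ii) Now $U^l=W^lH^{l-1}G$ and $H^l=\phi_l(U^l)$ refer to the network with mean subtraction in every layer. We have $\|\dot U^l\|_F\le\|H^{l-1}G\|+K\|\dot U^{l-1}\|_F$ on $\Omega$, with $\dot U^0:=0$. The largest eigenvalue is thus at most $K\max_l\|H^lG\|^2/T$.

The columns of $H^l$ are no longer independent. We compare them with those of the network $h_*^0(x):=x$, $h_*^l(x):=\phi_l(W^l(h_*^{l-1}(x)-\E_xh_*^{l-1}))$, and define $H_*^l,\tilde H_*^l$ accordingly. These functions are $K$-Lipschitz on $\Omega$, so (\ref{net}) holds for $\tilde H^l_*$. By (T1), the mean of $\|\tilde H_*^l(I-G)\|_F^2$ over the samples is $\Tr\,\mathrm{Cov}_x(h_*^l)\le KM$. Since $H^l_*G=\tilde H_*^lG$,
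\[
\|H^l-H_*^l\|_F\le K\|H^{l-1}G-\tilde H_*^{l-1}\|_F\le K\|H^{l-1}-H_*^{l-1}\|_F+K\|\tilde H_*^{l-1}(I-G)\|_F .
\]
Induction gives $\|H^l-H^l_*\|_F=O_P(\sqrt M)$. Therefore $\|H^lG\|^2=O_P(M+T)$, as required. \qed

\end{document}
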